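# Variable-Length Feedback Codes over Discrete Channels with an Unknown Fading Parameter: A Cube-Root Second-Order Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider variable-length feedback (VLF) codes for a discrete memoryless channel that depends on an unknown scalar state, drawn once and then held fixed. Yavas and Tan (2025) show that ignorance of the channel costs only $O(\log N)$ nats at average decoding time $N$ when the same non-vanishing error probability is imposed on every channel. We determine how far their bound can be improved when the error probability and the decoding time are averaged over the state, as in slow fading. We assume a smooth channel family with a common capacity-achieving input distribution, a positive capacity with positive slope, and a continuous positive state density on a compact interval. The first-order rate then increases, but the cost of not knowing the state has exact order $N^{1/3}$. For symmetric families, including binary symmetric and erasure channels, we identify the coefficient through an optimal stopping problem for Brownian motion. Stop-feedback codes attain the order $N^{1/3}$ if the output distribution determines the state and has positive Fisher information. For binary symmetric channels, we prove that their loss has exact order $\sqrt N$.

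## I. Introduction

In a variable-length feedback (VLF) code, the receiver decides when the transmission ends. Consider a known discrete memoryless channel (DMC) of capacity $C$. Polyanskiy *et al.* [1] prove that the largest codebook size $M$ with average decoding time $N$ and error probability $\epsilon\in(0,1)$ satisfies

$$\frac{NC}{1-\epsilon}-\log N+O(1)\le \log M\le \frac{NC+\log 2}{1-\epsilon}.\tag{1}$$

The factor $\frac1{1-\epsilon}$ comes from giving up at time zero with probability close to $\epsilon$. For channels with positive transition probabilities, Yavas and Tan [2, Th. 2] improve the coefficient of $\log N$, and Yavas [3] proves that the improved coefficient is optimal.

Variable-length codes for unknown channels are studied in, e.g., [4], [5]. In [2, Th. 3], Yavas and Tan show that the second-order term remains logarithmic when only a capacity-achieving input distribution is known. For an unknown binary symmetric channel (BSC), their stop-feedback code achieves

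$$\log M\ge \frac{NC}{1-\epsilon}-\frac32\log N+o(\log\log N).\tag{2}$$

They also treat the Gaussian channel with unknown noise variance, which they interpret as a slow fading channel. They point out that the outputs alone reveal this channel, whereas they do not reveal a BSC. Yavas [6] improves their Gaussian bound. In both [2] and [6], the error constraint is imposed separately on each channel, and the decision to give up is a blind coin toss.

In slow fading, it is customary to average performance over the fading law. For fixed-length codes and smooth fading laws, Yang *et al.* [7] show that the second-order term is $O(\log N)$ with or without channel state information. Both lines of work thus suggest that an unknown fading state should cost a VLF code $O(\log N)$ nats.

### A. Our Main Contributions

We show that the cost is polynomially larger. Once performance is averaged over the state, a code should give up on the bad channels rather than at random. It must therefore test sequentially whether the channel is bad, and this test determines the second-order term.

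Our results apply to the regular one-parameter models of Definition 1. Theorem 1 shows that the second-order term has exact order $N^{1/3}$. It gives the coefficient whenever all input symbols carry the same Fisher information. Theorem 2 gives achievability bounds for stop-feedback codes. Theorem 3 shows that every stop-feedback code for the BSC family loses order $\sqrt N$. Thus, whether the outputs reveal the channel, the distinction raised in [2], can change the exponent of the second-order term. Table I summarizes the results for the BSC and the binary erasure channel (BEC).

**Table I. Backoff of $\log M$ from the optimal first-order term**

| Family | State known to the receiver | State unknown, full feedback | State unknown, stop-feedback |
|---|---|---|---|
| BEC | $O(\log N)$ | $N^{1/3}$, exact coefficient | $N^{1/3}$, same coefficient |
| BSC | $O(\log N)$ | $N^{1/3}$, exact coefficient | $N^{1/2}$, exact order |

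To our knowledge, second-order asymptotics for this setting have not been obtained before. Our limiting problem is a one-sided variant of the sequential test for the sign of a drift studied by Chernoff [8] and Bather [9], where cube-root scaling is classical. Lemma 5 adapts an argument of Hadar *et al.* [10] on estimating correlations.

### B. Paper Organization

Sections II and III set up the notation and the model. Sections IV and V state the results, and Sections VI–VIII prove them. Section IX lists what remains open.

## II. Notation and Definitions

Logarithms are natural. We write $a^+\triangleq\max\{a,0\}$ and $a^-\triangleq\max\{-a,0\}$. The Kullback–Leibler divergence is $D(\cdot\|\cdot)$, and $\asymp$ denotes equality of order. The symbols $c,c_0,c_1,\dots$ are positive constants that depend only on the model and $\epsilon$. An unnumbered $c$ may change between occurrences.

Let $B$ be a standard Brownian motion with respect to an arbitrary filtration. For $H\ge1$, an *$H$-rule* is a stopping time $T$ with values in $[0,H]\cup\{\infty\}$. Let $\mathbb P^h$ be the measure with density $\exp\{hB_H-h^2H/2\}$, under which $B$ has drift $h$ on $[0,H]$. Define

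$$\begin{aligned}r(h,T)&\triangleq h^+\,\mathbb P^h[T=\infty]+h^-\,\mathbb P^h[T<\infty]+\mathbb E^h[T\,1\{T<\infty\}]\\&=h^+-\mathbb E\big[(h-T)e^{hB_T-h^2T/2}\,1\{T<\infty\}\big].\end{aligned}\tag{3}$$

Stopping is the correct action when $h>0$. A wrong action costs $|h|$, and time is charged only if one stops. Let

$$K_H\triangleq\inf_{T}\int_{-H}^H r(h,T)\,dh,\qquad K\triangleq\sup_{H\ge1}K_H,\tag{4}$$

where the infimum is over all $H$-rules and filtrations.

**Lemma 1.** *The function $H\mapsto K_H$ is non-decreasing, and $K>1.24$. For each $H$, some $H$-rule $T$ of the following form satisfies $\int_{-H}^H r(h,T)\,dh\le K_H+1/H$. There are times $0<u_1<\dots<u_k\le H$ and continuous functions $\phi_i\colon\mathbb R\to[0,1]$ such that the rule, if it has not yet stopped, stops at $u_i$ with probability $\phi_i(B_{u_i})$. It stops at no other time.*

*Proof:* See Appendix A.

Section VII-C shows that $K<\infty$.

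## III. Problem Formulation

**Definition 1 (Regular model).** A regular model consists of DMCs $P_\theta\colon\mathcal X\to\mathcal Y$ on finite alphabets, indexed by a compact interval $\mathcal I$, and a random state $\Theta\in\mathcal I$, such that the following hold.

1. Each function $\theta\mapsto P_\theta(y|x)$ is either identically zero, or positive and twice continuously differentiable.
2. One distribution $P_X$ achieves the capacity $C(\theta)$ of every $P_\theta$. Moreover, $C(\theta)>0$ and $C'(\theta)>0$ on $\mathcal I$.
3. The state $\Theta$ has a continuous positive density $f$ on $\mathcal I$.

Let $Q_\theta$ be the output distribution induced by $P_X$. The model is *output-identifiable* if $\theta\mapsto Q_\theta$ is one-to-one and its derivative vanishes nowhere on $\mathcal I$.

The *BSC family* is $P_\theta(y|x)=(1+\theta xy)/2$ for $x,y\in\{\pm1\}$. The *BEC family* has erasure probability $1-\theta$. In both cases $\mathcal I\subset(0,1)$, and $f$ is any density satisfying condition 3. Both families are regular, but only the BEC family is output-identifiable.

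The information density is $\imath_\theta(x;y)\triangleq\log\frac{P_\theta(y|x)}{Q_\theta(y)}$. The optimality conditions for $P_X$ give

$$D(P_\theta(\cdot|x)\|Q_\theta)\le C(\theta),\qquad x\in\mathcal X.\tag{5}$$

In particular, on pairs with $P_\theta(y|x)>0$, the information density is bounded and Lipschitz in $\theta$.

Let $J_x(\theta)$ and $J_Y(\theta)$ be the Fisher informations of $P_\theta(\cdot|x)$ and $Q_\theta$. Define

$$J_{XY}\triangleq\sum_xP_X(x)J_x,\qquad J_{\max}\triangleq\max_xJ_x,\qquad \beta\triangleq\frac{C'}{C^2}.$$

Since $C'>0$, the derivative of $P_X\times P_\theta$ never vanishes, so $J_{XY}>0$.

**Definition 2 (VLF code).** An $(N,M,\epsilon)$-VLF code has common randomness $U$ and a message $W$ uniform on $\{1,\dots,M\}$, with $U$, $W$, and $\Theta$ independent. It consists of encoders $X_t=\mathsf f_t(U,W,Y^{t-1})$, a stopping time $\tau\ge0$ of the filtration generated by $(U,Y^t)$, and an estimate $\hat W=\mathsf g(U,Y^\tau)$. Every symbol passes through $P_\Theta$. We require

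$$\mathbb E[\tau]\le N,\qquad \mathbb P[\hat W\ne W]\le\epsilon,$$

where both quantities are averaged over $\Theta$. The code is a *stop-feedback* code if $X_t$ depends only on $(U,W)$.

A code may depend on the model but not on the realization of $\Theta$. We do not restrict the alphabet of $U$. The argument of [1, Th. 19] reduces it to three values. The largest achievable codebook sizes are $M^*(N,\epsilon)$ and, for stop-feedback codes, $M^*_{\rm sf}(N,\epsilon)$. We write $\mathbb P_\theta$ and $\mathbb E_\theta$ for conditioning on $\Theta=\theta$.

## IV. Main Result

Fix $\epsilon\in(0,1)$, and let $\theta_\epsilon$ satisfy $\mathbb P[\Theta\le\theta_\epsilon]=\epsilon$. Define

$$\bar C\triangleq\left(\mathbb E\left[\frac{1\{\Theta>\theta_\epsilon\}}{C(\Theta)}\right]\right)^{-1},\qquad \kappa(J)\triangleq K f(\theta_\epsilon)\left(\frac{\beta(\theta_\epsilon)}{J(\theta_\epsilon)^2}\right)^{1/3}.\tag{6}$$

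By (1), codes with error probability at most $\epsilon$ on every channel, such as those in [2], have first-order rate at most $\big((1-\epsilon)\mathbb E[1/C(\Theta)]\big)^{-1}$. This is strictly smaller than $\bar C$.

Our benchmark is the case where the receiver, or both terminals, know $\Theta$. The largest codebook size $M$ then satisfies

$$N\bar C-O(\log N)\le\log M\le N\bar C+O(1).\tag{7}$$

We verify (7) in Sections VI-A and VII-A. Our main result gives the cost of not knowing $\Theta$.

**Theorem 1.** *For every regular model, as $N\to\infty$,*

$$\kappa(J_{\max})-o(1)\le\frac{N\bar C-\log M^*(N,\epsilon)}{\bar C^{4/3}N^{1/3}}\le\kappa(J_{XY})+o(1).\tag{8}$$

*Both constants are positive and finite. In particular, if $J_x(\theta_\epsilon)$ does not depend on $x$, then*

$$\log M^*(N,\epsilon)=N\bar C-\kappa(J_{XY})\,\bar C^{4/3}N^{1/3}+o(N^{1/3}).\tag{9}$$

*Proof:* See Sections VI and VII.

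Expansion (9) applies to every symmetric family, meaning one whose rows are fixed permutations of one another. For the BSC and BEC families, $C'^2/J_{XY}$ equals the channel dispersion $V(\theta)=\mathrm{Var}_\theta[\imath_\theta(X;Y)]$. Writing $f_C$ for the density of $C(\Theta)$, we obtain

$$\kappa(J_{XY})=K\,f_C(C(\theta_\epsilon))\left(\frac{V(\theta_\epsilon)}{C(\theta_\epsilon)}\right)^{2/3}.$$

The dispersion, which is absent from (1), (2), and (7), thus returns with exponent $2/3$.

The exponent $1/3$ can be understood as follows. Classifying a state at distance $u$ from $\theta_\epsilon$ takes about $u^{-2}$ symbols, and these are wasted if the code gives up. Misclassifying the state costs about $Nu$ symbols. The two costs balance at $u=N^{-1/3}$. States this close to $\theta_\epsilon$ have probability of order $N^{-1/3}$, and each costs order $N^{2/3}$.

## V. Extension to Stop-Feedback Codes

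In the code for Theorem 1, the transmitter estimates the state from the inputs and outputs. With stop-feedback, the receiver must do so without knowing the message.

**Theorem 2.** *For every regular model,*

$$\log M^*_{\rm sf}(N,\epsilon)\ge N\bar C-O(\sqrt N).\tag{10}$$

*If the model is also output-identifiable, then*

$$\log M^*_{\rm sf}(N,\epsilon)\ge N\bar C-\kappa(J_Y)\,\bar C^{4/3}N^{1/3}-o(N^{1/3}).\tag{11}$$

*Proof:* See Section VII.

For the BEC family, $J_Y=J_{\max}$, so stop-feedback codes attain (9). For the BSC family, the order in (10) cannot be improved.

**Theorem 3.** *For the BSC family,*

$$N\bar C-\log M^*_{\rm sf}(N,\epsilon)\asymp\sqrt N.$$

*Proof:* See Section VIII.

As an example, send $X=\pm1$ over a Gaussian channel whose gain has a continuous positive density on a compact subinterval of $(0,\infty)$. A receiver that keeps only the sign of the output sees a BSC family, and stop-feedback codes lose order $\sqrt N$. With a symmetric three-level quantizer, the probability of the middle level has negative derivative in the gain. That model is output-identifiable, and the loss from its first-order term has order $N^{1/3}$.

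## VI. Proof of the Converse in Theorem 1

In all proofs, we set $L\triangleq\log M$ and bound $N$ as $L\to\infty$. For $0<\alpha<1$, the relation $N=L/\bar C+(a+o(1))L^\alpha$ inverts to $L=N\bar C-(a+o(1))\bar C^{1+\alpha}N^\alpha$.

### A. Supporting Lemma

Given a code, let $\epsilon_\theta\triangleq\mathbb P_\theta[\hat W\ne W]$. Define

$$\lambda\triangleq\frac L{C(\theta_\epsilon)},\qquad \Delta(\theta)\triangleq\frac L{C(\theta)}-\lambda,\qquad \Gamma(\theta)\triangleq\mathbb E_\theta[\tau]+\lambda\epsilon_\theta-\min\Big\{\frac L{C(\theta)},\lambda\Big\}.$$

The minimum has mean $L/\bar C+\lambda\epsilon$. Hence every $(N,M,\epsilon)$-VLF code satisfies

$$N-L/\bar C\ge\mathbb E[\Gamma(\Theta)].\tag{12}$$

**Lemma 2.** *For large $L$, uniformly over codes, states $\theta$, and integers $0\le n\le L^{9/10}$,*

$$\Gamma(\theta)\ge\Delta(\theta)^-\epsilon_\theta-c_0,\tag{13}$$

$$\mathbb P_\theta[\tau\le n]\le\epsilon_\theta+1/L.\tag{14}$$

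*If also $n\ge\Delta(\theta)$, then*

$$\Gamma(\theta)\ge\Delta(\theta)^+-\mathbb E_\theta\big[(\Delta(\theta)-\tau)1\{\tau\le n\}\big]-O(L^{3/5}).\tag{15}$$

*Proof:* The upper bound in (1), from [1, Th. 4], gives $C(\theta)\mathbb E_\theta[\tau]\ge(1-\epsilon_\theta)L-\log2$. Therefore $\Gamma\ge\Delta^+(1-\epsilon_\theta)+\Delta^-\epsilon_\theta-c_0$, which implies (13).

Let $n_\theta\triangleq\lfloor(L-2L^{3/5})/C(\theta)\rfloor$ and $\mathcal B\triangleq\{\tau\le n_\theta,\hat W=W\}$. Here and below, we let the encoder continue after time $\tau$. If the outputs were i.i.d. from $Q_\theta$ and independent of $(U,W)$, then $\mathcal B$ would have probability at most $1/M$. Changing measure gives

$$\mathbb P_\theta[\mathcal B]\le\mathbb P_\theta\Big[\sum_{t=1}^{n_\theta}\imath_\theta(X_t;Y_t)>L-L^{3/5}\Big]+e^{-L^{3/5}}.$$

By (5) and Azuma's inequality, the first term is at most $e^{-cL^{1/5}}$. Thus $\mathbb P_\theta[\mathcal B]\le1/L$. Since $n\le n_\theta$, this proves (14).

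Now let $n\ge\Delta$. Outside $\mathcal B$,

$$\tau+\lambda1\{\hat W\ne W\}\ge\frac L{C(\theta)}-(\Delta-\tau)1\{\tau\le n\}-O(L^{3/5}).$$

Indeed, if $\tau\le n$, then an error occurs, and the left side equals $\tau+\lambda$. If $\tau>n$ and an error occurs, the left side is at least $n+\lambda\ge L/C(\theta)$. If no error occurs, then $\tau>n_\theta$. The right side is $O(L)$, so $\mathcal B$ contributes $O(1)$ to its expectation. This proves (15). ∎

The proof of (13) remains valid when the terminals know $\Theta$. Together with (12), it gives the upper bound in (7).

### B. Reduction to Brownian Motion

Fix $H\ge1$. Let $J\triangleq J_{\max}(\theta_\epsilon)$, evaluate $\beta$ at $\theta_\epsilon$, and set

$$m\triangleq(\beta^2L^2/J)^{1/3},\qquad n\triangleq\lceil2Hm\rceil,\qquad\theta(h)\triangleq\theta_\epsilon-h/\sqrt{Jm}.$$

Then $\Delta(\theta(h))/m\to h$. All limits in this subsection are uniform over codes and over $|h|\le H$. We construct from the code one $H$-rule whose risk bounds $\Gamma(\theta(h))/m$ from below, up to $o(1)$, for all these $h$.

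**1) Likelihood ratios.** We work under $\mathbb P_{\theta_\epsilon}$. Let $\dot\ell_t$ and $\ddot\ell_t$ be the first two derivatives of $\log P_\theta(Y_t|X_t)$ at $\theta_\epsilon$. Given $(U,W,Y^{t-1})$, the variable $\dot\ell_t$ has mean zero and variance $J_{X_t}$, and $\ddot\ell_t$ has mean $-J_{X_t}$. Define

$$\zeta_t\triangleq-\frac{\dot\ell_t}{\sqrt{Jm}},\qquad v_t\triangleq\sum_{i=1}^t\frac{J_{X_i}}{Jm}\le\frac tm,\qquad\Lambda_t\triangleq\prod_{i=1}^t\frac{P_{\theta(h)}(Y_i|X_i)}{P_{\theta_\epsilon}(Y_i|X_i)}.$$

We apply Taylor's theorem to each factor of $\Lambda_t$, and Doob's inequality to the martingale $\sum_i(\ddot\ell_i+J_{X_i})$. This gives

$$\max_{t\le n}\Big|\log\Lambda_t-h\sum_{i=1}^t\zeta_i+\frac{h^2v_t}2\Big|\to0\quad\text{in probability}.\tag{16}$$

Each factor of $\Lambda_t$ has conditional mean one and equals $1+O(m^{-1/2})$. Therefore $\Lambda\triangleq\Lambda_{\min\{\tau,n\}}$ satisfies

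$$\mathbb E[\Lambda]=1,\qquad\mathbb E[\Lambda^2]\le(1+O(1/m))^n=O(1).\tag{17}$$

**2) Embedding.** We generate the outputs from a Brownian motion by Skorokhod's method (cf. [11, Th. A.1]). Put $U$, $W$, and a supply of independent uniform variables in the initial $\sigma$-field, and let $T_0=0$.

Given the past, the law of $\zeta_t$ is a mixture of zero-mean laws, each supported on at most two points. Draw one of these laws, and let $T_t$ be the first time $s\ge T_{t-1}$ at which $B_s-B_{T_{t-1}}$ hits its support. Take the value hit as $\zeta_t$, and draw $Y_t$ from its conditional law given $(X_t,\zeta_t)$.

This construction reproduces $\mathbb P_{\theta_\epsilon}$. Moreover, $Y^t$ is known at time $T_t$, and $B_{T_t}=\sum_{i\le t}\zeta_i$. The increment $T_t-T_{t-1}$ has conditional mean $v_t-v_{t-1}$. Its conditional second moment is $O(m^{-2})$, because it is at most the exit time from an interval of length $O(m^{-1/2})$. By Doob's inequality,

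$$\xi\triangleq\max_{t\le n}|T_t-v_t|\to0\quad\text{in probability}.\tag{18}$$

Let $S\triangleq T_{\min\{\tau,n\}}$, which is a stopping time. Then $\tilde\Lambda\triangleq e^{hB_S-h^2S/2}$ has mean at most one. By (16) and (18), $\tilde\Lambda/\Lambda\to1$ in probability. Using (17), we obtain

$$\mathbb E|\Lambda-\tilde\Lambda|\le2\,\mathbb E\big[\Lambda(1-\tilde\Lambda/\Lambda)^+\big]\to0.\tag{19}$$

**3) Comparison of risks.** Set $T\triangleq S$ if $\tau\le n$ and $S\le H$, and set $T\triangleq\infty$ otherwise. This is an $H$-rule that does not depend on $h$. On $\{\tau\le n\}$, we have $\tau/m\ge v_\tau\ge S-\xi$. Also, $h-S<0$ whenever $S>H$. Hence

$$(h-\tau/m)1\{\tau\le n\}\le(h-T)1\{T<\infty\}+\min\{\xi,3H\}.$$

The truncation of $\xi$ is valid because the left side is at most $H$ and the first term on the right is at least $-2H$.

Multiply by $\Lambda$ and take expectations. By (3) and (17)–(19),

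$$\mathbb E_{\theta(h)}\big[(h-\tau/m)1\{\tau\le n\}\big]\le h^+-r(h,T)+o(1).$$

Since $L^{3/5}=o(m)$, inequality (15) gives $\Gamma(\theta(h))\ge m\,(r(h,T)-o(1))$. We integrate over $|h|\le H$ and use $\Gamma\ge-c_0$ elsewhere. With (12) and the identity $\sqrt{m/J}=(\beta L/J^2)^{1/3}$, this yields

$$N\ge\frac L{\bar C}+\big(f(\theta_\epsilon)K_H-o(1)\big)\Big(\frac{\beta L}{J_{\max}(\theta_\epsilon)^2}\Big)^{1/3}.\tag{20}$$

Since $H$ is arbitrary, the left inequality in (8) follows.

## VII. Proofs of the Achievability Bounds in Theorems 1 and 2

### A. Coding Scheme

**Communication.** We use the threshold code of [1], run in parallel over a grid of candidate channels. This is a discrete form of mixture decoding (cf. [5]).

Draw infinite codewords $\mathbf c(1),\dots,\mathbf c(M)$ with i.i.d. symbols from $P_X$. Let $\mathcal G$ consist of $\lceil L\rceil$ equally spaced points spanning $\mathcal I$, and set $\gamma\triangleq L+\log(L\lceil L\rceil)$. The receiver outputs the first message $w$ for which

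$$\sum_{t=1}^n\imath_{\theta'}(\mathbf c_t(w);Y_t)\ge\gamma\quad\text{for some }\theta'\in\mathcal G,$$

with ties broken arbitrarily.

For a wrong message, the exponential of this sum is a non-negative martingale with mean one. It therefore ever reaches $e^\gamma$ with probability at most $e^{-\gamma}$. By the union bound, some wrong message ever crosses the threshold with probability at most $1/L$.

Given $\theta$, let $Z_n$ be the sum for the true message and the grid point nearest to $\theta$. Let $\tau_1$ be its crossing time. The increments of $Z_n$ are bounded and i.i.d. with mean $\mu=C(\theta)+O(1/L)$. Wald's identity gives

$$\mathbb E_\theta[\tau_1]\le L/C(\theta)+O(\log L).\tag{21}$$

A receiver that knows $\Theta$ can stop at time zero whenever $\Theta$ is below its $(\epsilon-1/L)$-quantile. With (21), this proves the lower bound in (7).

**Monitoring.** For Theorem 1, the transmitter monitors $O_t\triangleq(X_t,Y_t)$, and we set $J\triangleq J_{XY}$. For (11), the receiver monitors $O_t\triangleq Y_t$, and we set $J\triangleq J_Y$. The index $t$ counts only codeword symbols. Given $\theta$, the $O_t$ are i.i.d. with a law $\pi_\theta$ whose Fisher information is $J(\theta)$.

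In both cases, $\theta\mapsto\pi_\theta$ is one-to-one with non-vanishing derivative. By compactness, $\|\pi_\theta-\pi_{\theta'}\|_\infty\ge c|\theta-\theta'|$. Let $\hat\theta_n$ minimize the distance between $\pi_{\hat\theta_n}$ and the type of $O^n$. Hoeffding's inequality gives

$$\mathbb P_\theta[|\hat\theta_n-\theta|\ge u]\le c_1e^{-c_2nu^2},\qquad u\ge0.\tag{22}$$

A *give-up rule* is a randomized stopping time $\sigma$ of $(O_t)$. It equals either $\infty$ or one of $O(\log L)$ fixed checkpoints, all at most $\bar n=O(L^{2/3})$. Its randomization is drawn from $U$. At time $\sigma$, the transmission is abandoned. Let $p_\theta\triangleq\mathbb P_\theta[\sigma<\infty]$.

**Flags.** If the receiver monitors, it simply stops at $\sigma$, and the code is a stop-feedback code. If the transmitter monitors, it sends a flag after every checkpoint, in the spirit of the transmitter's updates in [12].

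A flag consists of $|\mathcal X|$ constant runs, each of length $\lceil c_3\log L\rceil$. To signal "continue," all runs use the same symbol. To signal "give up," each input symbol is used in one run.

Since $C>0$ on the compact set $\mathcal I$, there is a $\delta>0$ such that every $P_\theta$ has two rows at distance at least $\delta$ in the maximum norm. The receiver gives up if the output types of two runs differ by more than $\delta/2$. For large $c_3$, Hoeffding's inequality shows that some flag is misread with probability at most $1/L$. This holds even conditionally on $\sigma$ and on all codeword symbols and their outputs.

**Lemma 3.** *For large $L$, uniformly in $\theta$, this code satisfies $\epsilon_\theta\le p_\theta+2/L$ and*

$$\mathbb E_\theta[\tau]\le\frac{(1-p_\theta)L}{C(\theta)}+\mathbb E_\theta[\sigma1\{\sigma<\infty\}]+O(L^{1/3})\sqrt{p_\theta(1-p_\theta)}+O(\log^2L).$$

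*Proof:* An error requires $\sigma<\infty$, a misread flag, or a crossing by a wrong message. This gives the first claim.

The flags occupy $O(\log^2L)$ symbols. The number of codeword symbols sent is at most $\tau_1$. It is also at most $\sigma$ if all flags are read correctly. Misread flags therefore add at most $\mathbb E_\theta[\tau_1]/L=O(1)$ to the average decoding time.

It remains to bound $\mathbb E_\theta[\tau_11\{\sigma=\infty\}]$. For large $L$, we have $\tau_1>\bar n$, and the event $\{\sigma=\infty\}$ is determined at time $\bar n$. Optional stopping gives

$$\mu\,\mathbb E_\theta[\tau_11\{\sigma=\infty\}]=\mathbb E_\theta[Z_{\tau_1}1\{\sigma=\infty\}]-\mathbb E_\theta[(Z_{\bar n}-\mu\bar n)1\{\sigma=\infty\}].$$

The first term is at most $(\gamma+O(1))(1-p_\theta)$. The second is a covariance, so its magnitude is $O\big(\sqrt{\bar np_\theta(1-p_\theta)}\big)$. ∎

### B. The Give-Up Rule and Its Analysis

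We design a rule that tries to give up exactly when $\theta<\vartheta$. The center $\vartheta$ is tuned in Section VII-C. Define

$$\lambda_\vartheta\triangleq\frac L{C(\vartheta)},\qquad\Delta_\vartheta(\theta)\triangleq\frac L{C(\theta)}-\lambda_\vartheta,\qquad q_\theta\triangleq|p_\theta-1\{\theta<\vartheta\}|.$$

Checking the cases $\theta<\vartheta$ and $\theta\ge\vartheta$ gives

$$\frac{(1-p_\theta)L}{C(\theta)}=\min\Big\{\frac L{C(\theta)},\lambda_\vartheta\Big\}-\lambda_\vartheta p_\theta+|\Delta_\vartheta(\theta)|q_\theta.$$

Bound the minimum by $\lambda_\vartheta$ when $\theta\le\theta_\epsilon$, and by $L/C(\theta)$ otherwise. Averaging gives

$$\mathbb E\Big[\frac{(1-p_\Theta)L}{C(\Theta)}\Big]\le\frac L{\bar C}+\lambda_\vartheta(\epsilon-\mathbb E[p_\Theta])+\mathbb E[|\Delta_\vartheta(\Theta)|q_\Theta].\tag{23}$$

In view of Lemma 3, we define the regret of the rule as

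$$\rho(\theta)\triangleq|\Delta_\vartheta(\theta)|q_\theta+\mathbb E_\theta[\sigma1\{\sigma<\infty\}].$$

**Lemma 4.** *Fix $H\ge1$. There are give-up rules, indexed by large $L$ and by $\vartheta$, with the following property. If $\vartheta$ converges to an interior point $\vartheta_\infty$ of $\mathcal I$ as $L\to\infty$, then*

$$\limsup_{L\to\infty}\frac{\mathbb E[\rho(\Theta)]}{L^{1/3}}\le f(\vartheta_\infty)\Big(\frac{\beta(\vartheta_\infty)}{J(\vartheta_\infty)^2}\Big)^{1/3}K_H+\frac c{\sqrt H},\tag{24}$$

*and $\mathbb E[q_\Theta]\to0$. The constant $c$ does not depend on $H$.*

*Proof:* Evaluate $J$ and $\beta$ at $\vartheta$, and set $m\triangleq(\beta^2L^2/J)^{1/3}$ and $h\triangleq\sqrt{Jm}\,(\vartheta-\theta)$. The variable $h$ ranges over an interval of length $O(\sqrt m)$, and all integrals below are restricted to that interval. We have $|\Delta_\vartheta|\le cm|h|$, and $\Delta_\vartheta/m\to h$ for fixed $h$.

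The rule has two stages. The first quickly disposes of states far from $\vartheta$. The second imitates the Brownian rule.

*Screening stage.* Let

$$t_j\triangleq2^{-j}H^{-3/2},\qquad n_j\triangleq\lceil mt_j\rceil,\qquad b_j\triangleq\tfrac12t_j^{-2/3},\qquad 0\le j\le j^*,$$

where $j^*$ is the largest index with $mt_j\ge1$. Then $n_j\le2mt_j$, $n_{j^*}\le2$, and $b_0=H/2$. Put $\hat h_j\triangleq\sqrt{Jm}\,(\vartheta-\hat\theta_{n_j})$. By (22),

$$\mathbb P_\theta[|\hat h_j-h|\ge u]\le c_1e^{-ct_ju^2}.\tag{25}$$

The checkpoints occur in the order $n_{j^*},\dots,n_0$. The stage has three possible outcomes.

- $\mathcal E_1$: Some $\hat h_j\ge b_j$. The rule gives up at the earliest such checkpoint.
- $\mathcal E_2$: The event $\mathcal E_1$ fails, and $\hat h_0\le-b_0$. The rule sets $\sigma=\infty$.
- $\mathcal E_3$: Neither event occurs, so $|\hat h_0|<H/2$. The rule enters the second stage.

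*Second stage.* Apply the rule $T$ of Lemma 1 at the checkpoints $n_0+\lceil mu_i\rceil$, replacing $B_{u_i}$ with

$$-\frac1{\sqrt{Jm}}\sum_{t=n_0+1}^{n_0+\lceil mu_i\rceil}\frac{\partial}{\partial\vartheta}\log\pi_\vartheta(O_t).$$

These observations are independent of the screening stage. For fixed $h$, the summands are bounded, with mean $J(\theta-\vartheta)+O(1/m)$ and variance $J+o(1)$. By the central limit theorem, the $k$ statistics converge jointly in law to $(B_{u_1},\dots,B_{u_k})$ under $\mathbb P^h$.

Let $m\tilde r(h)$ be the regret of the second stage alone, with time counted from $n_0$. Since the $\phi_i$ are continuous, $\tilde r(h)\to r(h,T)$. Also, $\tilde r(h)\le c|h|+2H$.

*Regret.* Splitting according to the three outcomes gives

$$\frac{\rho(\theta)}m\le\frac{\mathbb E_\theta[\sigma1_{\mathcal E_1}]}m+ch^-\mathbb P_\theta[\mathcal E_1]+ch^+\mathbb P_\theta[\mathcal E_2]+(2t_0+\tilde r(h))\,\mathbb P_\theta[\mathcal E_3].\tag{26}$$

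We integrate (26) over $h$ in four parts. The implied constants do not depend on $H$, and we use $\sum_jt_j^{1/3}=O(H^{-1/2})$.

1. *Wrong screening decisions.* For $h\le0$, (25) gives $\mathbb P_\theta[\mathcal E_1]\le c_1\sum_je^{-ct_j(h^2+b_j^2)}$. The same bound holds for $\mathbb P_\theta[\mathcal E_2]$ when $h\ge0$. On $\mathcal E_1$, we have $\sigma/m\le2$. Hence the second and third terms of (26), together with the first term for $h\le0$, integrate to
$$O\Big(\sum_jt_j^{-1}e^{-ct_j^{-1/3}}\Big)=O(H^{-1/2}).$$

2. *Screening time for $h>0$.* Giving up at $n_j$ with $j<j^*$ requires $\hat h_{j+1}<b_{j+1}$. By (25), the probability of this event integrates over $h>0$ to at most $b_{j+1}+O(t_j^{-1/2})=O(t_j^{-2/3})$. Giving up at $n_{j^*}$ contributes $O(m^{-1/2})$. The total is therefore
$$\sum_j2t_j\,O(t_j^{-2/3})+O(m^{-1/2})=O(H^{-1/2})+o(1).$$

3. *Second stage for $|h|>H$.* Here $\mathcal E_3$ implies $|\hat h_0-h|\ge|h|/2$, and $2t_0+\tilde r(h)=O(|h|)$. By (25), the contribution is $O(t_0^{-1}e^{-ct_0H^2})=O(H^{-1/2})$.

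4. *Second stage for $|h|\le H$.* By bounded convergence and Lemma 1, the contribution is at most $4Ht_0+K_H+1/H+o(1)$.

The density $f$ is bounded, and $f(\theta)\to f(\vartheta_\infty)$ uniformly on $|h|\le H$. Since $|d\theta|=dh/\sqrt{Jm}$ and $\sqrt{m/J}=(\beta L/J^2)^{1/3}$, we obtain (24).

Finally, $\rho(\theta)\ge cL|\theta-\vartheta|q_\theta$. Splitting at $|\theta-\vartheta|=L^{-1/3}$ and using (24) gives $\mathbb E[q_\Theta]=O(L^{-1/3})$ for fixed $H$. ∎

### C. Meeting the Error Constraint

Choose a closed interval around $\theta_\epsilon$ in the interior of $\mathcal I$. Place on it a grid of centers with spacing at most $1/L$. By Lemma 4, for large $L$, the give-up probability $\mathbb E[p_\Theta]$ is below $\epsilon-2/L$ at the left endpoint and above it at the right endpoint. Hence two adjacent centers have give-up probabilities on opposite sides of $\epsilon-2/L$.

Use $U$ to time-share the two corresponding codes so that the give-up probability is exactly $\epsilon-2/L$. By Lemma 3, the error probability is then at most $\epsilon$.

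By Lemma 4, every limit point $\vartheta_\infty$ of these centers satisfies $\mathbb P[\Theta<\vartheta_\infty]=\epsilon$. Both centers therefore converge to $\theta_\epsilon$. Their values of $\lambda_\vartheta$ differ by $O(1)$, so the middle term of (23) averages to $O(1)$ under time-sharing. Since $p_\theta(1-p_\theta)\le q_\theta$, the square-root term in Lemma 3 averages to $o(L^{1/3})$.

Combining Lemma 3, (23), and (24), we get

$$\mathbb E[\tau]\le\frac L{\bar C}+\left(f(\theta_\epsilon)\Big(\frac{\beta(\theta_\epsilon)}{J(\theta_\epsilon)^2}\Big)^{1/3}K_H+\frac c{\sqrt H}+o(1)\right)L^{1/3}.\tag{27}$$

The rule that never stops shows that $K_1\le1/2$. Comparing (27) for $H=1$ with (20) for arbitrary $H$ therefore proves $K<\infty$. Letting $H\to\infty$ in (27) completes the proofs of Theorem 1 and (11).

### D. Proof of (10)

Send $n\triangleq\lceil\sqrt L\rceil$ pilot symbols, drawn i.i.d. from $P_X$ and known to the receiver through $U$. The receiver forms $\hat\theta_n$ from the input–output pairs and gives up if $\hat\theta_n<\vartheta$. Otherwise, the threshold code follows. This is a stop-feedback code with $\epsilon_\theta\le p_\theta+1/L$. By (21),

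$$\mathbb E_\theta[\tau]\le n+(1-p_\theta)L/C(\theta)+O(\log L).$$

By (22), $q_\theta\le c_1e^{-c_2n(\theta-\vartheta)^2}$. Hence $\mathbb E[q_\Theta]\to0$ and $\mathbb E[|\Delta_\vartheta(\Theta)|q_\Theta]=O(L/n)$, uniformly in $\vartheta$. Applying (23) and time-sharing as in Section VII-C gives error probability at most $\epsilon$ and $\mathbb E[\tau]\le L/\bar C+O(\sqrt L)$. This proves (10).

## VIII. Proof of Theorem 3

By (10), only the converse remains. We show that a code that is efficient on a good BSC produces outputs whose divergence from uniform is small. Without adaptive inputs, such outputs carry little information about the state near $\theta_\epsilon$.

### A. Supporting Lemma

For a distribution $\nu$ on $\{\pm1\}^n$, let $\nu^{(a)}$ be the output distribution of $n$ uses of the BSC with flip probability $(1-a)/2$ and input distribution $\nu$. Let $\mathsf u$ denote the uniform distribution.

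**Lemma 5.** *For every $n$, every $\nu$, and $0\le a<b\le1$,*

$$D(\nu^{(b)}\|\nu^{(a)})\le\Big(\frac{b-a}{1-a}\Big)^2D(\nu\|\mathsf u).$$

*Proof:* See Appendix B.

### B. Analysis

By (12), it suffices to show that $\mathbb E[\Gamma(\Theta)]\ge c\sqrt L$ for every stop-feedback code, whatever its error probability. Conditioning on $U$, we may assume that the code is deterministic. We may also assume that $\mathbb E[\Gamma(\Theta)]\le\sqrt L$, since otherwise there is nothing to prove. Set $n\triangleq\lceil L^{4/5}\rceil$, and let $\nu_\theta$ be the law of $Y^n$ under $\mathbb P_\theta$.

**1) Outputs on a good channel.** Since $\Gamma\ge-c_0$, some state $\theta_1\ge(\theta_\epsilon+\max\mathcal I)/2$ satisfies $\Gamma(\theta_1)=O(\sqrt L)$. At this state, $\Delta(\theta_1)^-\ge cL$. From (13) and the definition of $\Gamma$,

$$\epsilon_{\theta_1}=O(L^{-1/2}),\qquad C(\theta_1)\,\mathbb E_{\theta_1}[\tau]\le L+O(\sqrt L).\tag{28}$$

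Under $\mathbb P_{\theta_1}$, let $d_t\in[0,\log2]$ be the divergence from uniform of the law of $Y_t$ given the realized $Y^{t-1}$. Given that past, the mutual information between $W$ and $Y_t$ is $C(\theta_1)-d_t$. The event $\{\tau\ge t\}$ is determined by $Y^{t-1}$. Fano's inequality and the chain rule therefore give

$$(1-\epsilon_{\theta_1})L-\log2\le I(W;Y^\tau)=\mathbb E_{\theta_1}\Big[\sum_{t=1}^\tau(C(\theta_1)-d_t)\Big].$$

By (28), $\mathbb E_{\theta_1}[\sum_{t\le\tau}d_t]=O(\sqrt L)$. Using (14), we conclude that

$$D(\nu_{\theta_1}\|\mathsf u)=\mathbb E_{\theta_1}\Big[\sum_{t=1}^nd_t\Big]\le O(\sqrt L)+n\,\mathbb P_{\theta_1}[\tau\le n]=O(\sqrt L).\tag{29}$$

**2) Indistinguishability near $\theta_\epsilon$.** For a stop-feedback code, the inputs are independent of the channel noise. Hence $\nu_\theta=\nu_{\theta_1}^{(\theta/\theta_1)}$ for $\theta\le\theta_1$. This is the only step that uses the stop-feedback restriction. For small $u>0$, Lemma 5 and (29) give

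$$D(\nu_{\theta_\epsilon+u}\|\nu_{\theta_\epsilon-u})\le\Big(\frac{2u}{\theta_1-\theta_\epsilon}\Big)^2O(\sqrt L).$$

For a sufficiently small $c_4$, the right side is at most $1/2$ whenever $u\le u_0\triangleq c_4L^{-1/4}$. Pinsker's inequality then gives

$$\mathbb P_{\theta_\epsilon+u}[\tau\le n]+\mathbb P_{\theta_\epsilon-u}[\tau>n]\ge\tfrac12.\tag{30}$$

**3) The cost of wrong decisions.** For $0<u\le u_0$ and large $L$, we have $cLu\le|\Delta(\theta_\epsilon\pm u)|\le n$. By (13) and (14),

$$\Gamma(\theta_\epsilon+u)\ge cLu\,\mathbb P_{\theta_\epsilon+u}[\tau\le n]-O(1).$$

By (15),

$$\Gamma(\theta_\epsilon-u)\ge cLu\,\mathbb P_{\theta_\epsilon-u}[\tau>n]-O(L^{3/5}).$$

Add these inequalities, apply (30), and integrate over $0<u\le u_0$. Since $\Gamma+c_0\ge0$ and $\min f>0$,

$$\mathbb E[\Gamma(\Theta)]+c_0\ge cLu_0^2-O(u_0L^{3/5}).$$

The first term has order $\sqrt L$, and the second is $O(L^{7/20})$. This completes the proof. ∎

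## IX. Conclusion

For regular one-parameter models, averaging over the state allows a strictly higher rate than the universal codes of [2] achieve. At that rate, the price of universality is no longer logarithmic. It has order $N^{1/3}$ with full feedback, and order $\sqrt N$ for stop-feedback codes over the BSC family.

Three constants remain open. We have no closed form for $K$. The two coefficients in (8) differ when $J_{XY}(\theta_\epsilon)<J_{\max}(\theta_\epsilon)$, in which case the transmitter can trade rate for faster estimation. Finally, Theorem 3 determines the order of the stop-feedback loss but not its coefficient.

## Appendix A: Proof of Lemma 1

Let $H<H'$, and let $T$ be an $H'$-rule. Replace $T$ with $\infty$ whenever $T>H$. By (3), this does not increase $r(h,T)$ for $|h|\le H$. Since $r\ge0$, it follows that $K_H\le K_{H'}$.

Next, let $T$ be an $H$-rule, $0<h\le H$, and $G\sim\mathcal N(0,1)$. We have $r(h,T)\ge\mathbb E^h[\min\{T,h\}]$ and $r(-h,T)\ge h\,\mathbb P^{-h}[T<\infty]$. By the Neyman–Pearson lemma at time $t$,

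$$r(h,T)+r(-h,T)\ge\int_0^h\big(\mathbb P^h[T>t]+\mathbb P^{-h}[T\le t]\big)dt\ge\int_0^h\mathbb P[|G|>h\sqrt t]\,dt.$$

Integrating over $h$ and letting $H\to\infty$ gives

$$K\ge\mathbb E\int_0^\infty\min\{h,G^2/h^2\}\,dh=\tfrac32\,\mathbb E|G|^{4/3}>1.24.$$

For the last claim, round a nearly optimal $H$-rule up to the grid $u_i=iH/k$, $1\le i\le k$. This increases $r$ by at most $H/k$. The integrated risk of a rule on this grid is

$$\frac{H^2}2-\mathbb E[g(T,B_T)1\{T<\infty\}],\qquad g(t,z)\triangleq\int_{-H}^H(h-t)e^{hz-h^2t/2}\,dh.$$

By backward induction and the Markov property, an optimal grid rule stops at the first $u_i$ for which $B_{u_i}$ lies in a Borel set $\mathcal S_i$. Each indicator $1_{\mathcal S_i}$ is an almost-everywhere limit of continuous functions with values in $[0,1]$. Taking $k$ large and applying dominated convergence completes the proof. ∎

## Appendix B: Proof of Lemma 5

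As in the local lower bound of [10], we reduce to a comparison with zero correlation. We use the strong data-processing inequality for product BSCs [13]. It states that, in every dimension and for every distribution $\omega$,

$$D(\omega^{(\eta)}\|\mathsf u)\le\eta^2D(\omega\|\mathsf u),\qquad0\le\eta\le1.\tag{31}$$

Let $X^n\sim\nu$ and $\eta\triangleq(b-a)/(1-a)$. Independently of $X^n$, form a set $\mathcal S$ by including each coordinate independently with probability $a$. Keep the coordinates in $\mathcal S$ unchanged. If the other coordinates pass through the BSC with correlation $\eta$, the result has law $\nu^{(b)}$. If they are replaced with uniform bits, the result has law $\nu^{(a)}$.

For a fixed $\mathcal S$, the divergence between these two results is

$$\mathbb E\big[D(P_{X_{\mathcal S^c}|X_{\mathcal S}}^{(\eta)}\|\mathsf u)\big]\le\eta^2\,\mathbb E\big[D(P_{X_{\mathcal S^c}|X_{\mathcal S}}\|\mathsf u)\big]\le\eta^2D(\nu\|\mathsf u),$$

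by (31) and the chain rule. Averaging over $\mathcal S$ and using the joint convexity of divergence proves the lemma. ∎
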